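# Combinatorial Interior Point Methods for the Volume and Sampling of Generalized Network Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give randomized interior point methods that estimate the volume of, and sample from, the two kinds of polytopes associated with a generalized network. For a polytope given by $m$ inequalities in $n$ variables, with two variables per inequality (TVPI), the volume is found to relative error $\varepsilon$ in $\tilde O(mn/\varepsilon^2)$ expected time, and a nearly uniform point in $\tilde O(m\sqrt n)$ expected time. For the feasible flows of a generalized network with $m$ arcs, whose condition number and aspect ratio are polynomially bounded, the bounds are $\tilde O(m^{2+o(1)}/\varepsilon^2)$ and $\tilde O(m^{3/2+o(1)})$. Time counts operations on real numbers, an interior point is part of the input, and $\tilde O$ hides powers of the logarithms of $m$, $1/\varepsilon$ and the aspect ratio. Each step examines one constraint and makes a sparse update in a system of directions built from trees or from generalized circulations.

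## 1. Introduction

Goldfarb and Lin ([15]), building on Wallacher and Zimmermann ([32]), showed that on a generalized network the linear algebra of an interior point method can be replaced by graph operations. They treated both generalized flows and their duals, the TVPI systems. For optimization, exploiting network structure inside such methods has since led to very fast algorithms ([8], [12], [20]).

Interior point methods are also used for two harder tasks: drawing a random feasible point and computing the volume of the feasible region. The latter is #P-hard to do exactly, already for the inequalities $0\le x_i\le x_j\le 1$. We show that network structure can be exploited for these tasks too. In particular, the volume of a TVPI polytope can be approximated within the time bound of one Bellman–Ford computation, up to logarithmic factors.

We charge unit time for arithmetic, comparisons, square roots, exponentials, logarithms and uniform random numbers. For $0<\varepsilon<1/2$, an *$\varepsilon$-sample* is a point whose law is within total variation distance $\varepsilon$ of uniform. An *$\varepsilon$-estimate* is within a factor $1\pm\varepsilon$ of the true value with probability at least $3/4$. The notation $\tilde O$ hides powers of $\log(mR/\varepsilon)$, where $R$ is the aspect ratio defined below.

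**Theorem 1:** Let $P\subset\mathbb R^n$ be defined by $m$ inequalities with at most two variables each. Suppose we are given concentric balls of radii $r$ and $Rr$, the first contained in $P$ and the second containing $P$. Then an $\varepsilon$-estimate of the volume of $P$ can be computed in $\tilde O(mn/\varepsilon^2)$ expected time, and an $\varepsilon$-sample in $\tilde O(m\sqrt n)$ expected time.

**Theorem 2:** Let $P=\{f\in\mathbb R^m: Af=d,\ 0\le f\le c\}$, where $A$ has full row rank and at most two nonzeros, of any signs, per column. Suppose we are given $f^0\in P$ and $r>0$ with $r\le f^0_e\le c_e-r$ for all $e$. Suppose also that $R=\max_e c_e/r$ and the condition number of $A$ are $m^{O(1)}$. Then an $\varepsilon$-estimate of the volume of $P$ in its affine hull can be computed in $\tilde O(m^{2+o(1)}/\varepsilon^2)$ expected time, and an $\varepsilon$-sample in $\tilde O(m^{3/2+o(1)})$ expected time.

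The condition on $A$ holds, for example, if its entries are polynomially bounded and every node has a slack arc, since $A$ then contains an identity matrix.

**Corollary 1:** For a partial order with $n$ elements given by $m$ relations, an $\varepsilon$-sample from its linear extensions can be computed in $\tilde O((m+n)\sqrt n)$ expected time. An $\varepsilon$-estimate of their number can be computed in $\tilde O((m+n)n/\varepsilon^2)$ expected time.

*Proof.* The order polytope is a TVPI polytope made of one simplex of volume $1/n!$ for each linear extension ([31]). A topological order gives an interior point with $R=n^{O(1)}$. Sorting the coordinates of a sample identifies its simplex. □

When $m=O(n)$, the earlier bounds known to us are at least quadratic in $n$ for one sample and at least cubic for the volume.

Section 2 analyzes a random motion in which one constraint acts at a time. Its convergence rate depends only on a lower bound for the Hessian of the potential. Section 3 uses this motion to follow a logarithmic barrier. There we need a preconditioner that is sparse and good in trace, but that need not approximate the Hessian spectrally. Sections 4 and 5 construct such preconditioners for TVPI systems and for generalized flows. Section 6 supplies an initial sample and completes the proofs. Section 7 compares the results with earlier work and identifies the ideas taken from it.

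## 2. A random motion with one constraint per step

Let $U(x)=\sum_e\phi_e(a_e^\top x)$ on $\mathbb R^n$. Each $\phi_e$ is $C^1$ and piecewise $C^2$, and $\phi_e''$ lies between two positive constants, which will not enter our bounds. Assume that $\nabla^2U\succeq I$. Let $\pi\propto e^{-U}$ and $\hat\pi=\pi\otimes N(0,I)$.

The state is a position $x$ and a velocity $v$, with $\dot x=v$. Write $-\phi_e'(a_e^\top x)a_e=F_en_e$, where $F_e\ge0$ and $\|n_e\|=1$. A term with $F_e=0$ is idle. For the other terms set
$$\xi_e=n_e^\top v,\qquad \delta_e=\min\{1/2,\ \phi_e''\|a_e\|^2/F_e\}.$$
Term $e$ changes the velocity by jumps with generator
$$\mathcal J_ef(v)=\frac{F_e}{\delta_e^2}\,\mathbb E\big[\zeta_-\,(f(v-2\zeta n_e)-f(v))\big],\qquad \zeta\sim N\big(\delta_e^2\xi_e,\ \delta_e^2(1-\delta_e^2)\big),\tag{1}$$
where $\zeta_-=\max(-\zeta,0)$. In addition, $v$ is redrawn from $N(0,I)$ at rate 1. The jumps (1) are those of Monmarché, Rousset and Zitt ([29]). Our choice of $\delta_e$ gives
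$$F_e/\delta_e=\max\{2F_e,\ (\phi_e')^2/\phi_e''\}.\tag{2}$$

Define $\Gamma_ef$ as in (1), with the difference of values of $f$ squared. Let $\mathbb E_v$ denote the average over $v\sim N(0,I)$ with $x$ fixed.

**Lemma 1:** For bounded $f$ and $u\in\mathbb R^n$,
$$\mathbb E_v\mathcal J_ef=F_e\,\mathbb E_v[\xi_ef],\tag{3}$$
$$\Big|\mathbb E_v\big[(u^\top v)(\mathcal J_ef-F_e\xi_ef)\big]+F_e(u^\top n_e)\mathbb E_vf\Big|\le\sqrt{\phi_e''}\,|a_e^\top u|\sqrt{\mathbb E_v\Gamma_ef}.\tag{4}$$

*Proof.* Drop the index $e$ and fix the component of $v$ orthogonal to $n_e$. The variables $\zeta$ and $z=\xi-\zeta$ are independent centered Gaussians with variances $\delta^2$ and $1-\delta^2$. A jump replaces $z+\zeta$ by $z-\zeta$. By the symmetry of $\zeta$, for any polynomial $w$,
$$\frac F{\delta^2}\mathbb E\big[w(z)\zeta_-(f(z-\zeta)-f(z+\zeta))\big]=\frac F{\delta^2}\mathbb E[w(z)\zeta f(\xi)].\tag{5}$$
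Taking $w=1$ proves (3). It also shows that the part of $u$ orthogonal to $n_e$ contributes nothing to (4).

Now take $w=z/(1-\delta^2)$. Since $\mathbb E[z\zeta\mid\xi]=\delta^2(1-\delta^2)(\xi^2-1)$, the right side of (5) is $F\,\mathbb E[(\xi^2-1)f]$. The left side of (4) is therefore
$$|u^\top n_e|\,\frac F{\delta^2}\Big|\mathbb E\big[(\xi-w)\zeta_-(f(z-\zeta)-f(z+\zeta))\big]\Big|.$$
We have $\xi-w=\zeta-\delta^2z/(1-\delta^2)$, so
$$\frac F{\delta^2}\mathbb E[(\xi-w)^2\zeta_-]=\frac{F\delta}{\sqrt{2\pi}}\Big(2+\frac{\delta^2}{1-\delta^2}\Big)\le F\delta\le\phi''\|a\|^2.$$
The Cauchy–Schwarz inequality gives (4). □

**Theorem 3:** Started from $\hat\pi$, the motion is nonexplosive and stationary. If $f$ is bounded with mean zero and $f_t(x,v)=\mathbb E_{x,v}f(x(t),v(t))$, then in $L^2(\hat\pi)$,
$$\|f_t\|^2\le\tfrac75e^{-t/7}\|f\|^2.$$

*Proof.* Let $\mathcal J$ and $\Gamma$ include all jumps and the redrawing of $v$. First take any bounded $f$ and kill the process at explosion. Conditioning on the first jump shows that $t\mapsto f_t(x-tv,v)$ is locally Lipschitz, with derivative $(\mathcal Jf_t)(x-tv,v)$. Thus, in the weak sense,
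$$(\partial_t-v^\top\nabla_x)f_t=\mathcal Jf_t,\qquad(\partial_t-v^\top\nabla_x)f_t^2=\mathcal Jf_t^2-\Gamma f_t.$$
The jump rates grow polynomially, so we may integrate against $\hat\pi$. By (3), the transport and jump terms cancel. Hence $\int f_t\,d\hat\pi$ is constant. This proves stationarity and, with $f=1$, nonexplosion.

Now let $f$ have mean zero. Put $p=\mathbb E_vf_t$, $q=\mathbb E_v[vf_t]$ and $f^\perp=f_t-p$, so that $\|q\|\le\|f^\perp\|$. The second equation gives
$$-\frac d{dt}\|f_t\|^2=D:=D_1+2\|f^\perp\|^2,\qquad D_1=\sum_e\int\Gamma_ef_t\,d\hat\pi.$$
Write $\nabla^*u=\nabla U^\top u-\operatorname{div}u$, and let $u=u_t$ be the gradient field with $\nabla^*u=p$. The Poincaré inequality and the integrated Bochner identity ([4]) give
$$\|u\|\le\|p\|,\qquad\|\nabla u\|^2+\int u^\top\nabla^2U\,u\,d\pi=\|p\|^2.\tag{6}$$

Test the equation for $f_t$ against a function $\psi(x)$. By (3), $\frac d{dt}\langle p,\psi\rangle=-\langle q,\nabla\psi\rangle$. Thus $-\dot u$ is the orthogonal projection of $q$ on the gradient fields, and $\|\dot u\|\le\|q\|$.

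Next test it against $v^\top u(x)$, for a fixed field $u\in H^1(\pi)$. By (4),
$$\langle\dot q,u\rangle\ge\langle p,\nabla^*u\rangle-\big\langle f^\perp,\,v^\top(\nabla u)v-\operatorname{div}u\big\rangle-\langle q,u\rangle-\Big(D_1\int u^\top\nabla^2U\,u\,d\pi\Big)^{1/2}.$$
The second inner product is at most $\sqrt2\,\|f^\perp\|\|\nabla u\|$.

Let $G=\langle q,u_t\rangle$, so that $|G|\le\|f_t\|^2/2$. The product rule applies to $G$, because $q$ is bounded in $L^2$ and Lipschitz in the dual of $H^1$, while $u_t$ is bounded in $H^1$ and Lipschitz in $L^2$. By (6), for almost all $t$,
$$\begin{aligned}G'&\ge\|p\|^2-\|p\|\big((1+\sqrt2)\|f^\perp\|+\sqrt{D_1}\big)-\|f^\perp\|^2\\&\ge\|p\|^2-2\|p\|\sqrt D-\|f^\perp\|^2\ \ge\ \tfrac12\|f_t\|^2-3D.\end{aligned}$$
The function $H=3\|f_t\|^2-G$ lies between $\frac52\|f_t\|^2$ and $\frac72\|f_t\|^2$, and it satisfies $H'\le-\frac12\|f_t\|^2\le-H/7$. □

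Suppose instead that $\nabla^2U\succeq M^{-1}$ for some $M\succ0$. We then run the motion in the coordinates $M^{-1/2}x$. In the original coordinates, velocities are drawn from $N(0,M)$, jumps are multiples of $Ma_e$, and $\|a_e\|$ is replaced by $\|a_e\|_M=(a_e^\top Ma_e)^{1/2}$.

## 3. Sampling and volume computation

After translation and scaling, let
$$P=\{x\in\mathbb R^n:\ s_e(x):=1+a_e^\top x\ge0,\ e\in E\},$$
where $|E|=m$, $\|a_e\|\le1$, and $\|x\|\le R$ on $P$. Fix at most $m$ auxiliary rows $a_e$, $e\in E_0$, with $\sum_{E_0}a_ea_e^\top=I$. A point is stored as the list of all values $a_e^\top x$. Fix also a number $\nu$ with $n\le\nu\le m$.

A *$\tau$-frame* for a matrix $L\succ0$ is a matrix $C$ such that

1. $CC^\top\succeq L^{-1}$;
2. $\operatorname{tr}(C^\top LC)\le\tau\nu$;
3. each vector $C^\top a_e$, $e\in E\cup E_0$, has at most $\tau$ nonzeros.

A frame is stored as the list of these sparse vectors.

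Set $\eta=(\varepsilon/mR)^{c_1}$, $\theta=\eta^2$ and $\lambda=\lceil c_2\log(1/\eta)\rceil$, for large constants $c_1,c_2$. A quantity is *negligible* if it is at most $(mR\lambda/\varepsilon)^{O(1)}\eta$, with an exponent independent of $c_1$. We assume $\tau\le(mR\lambda/\varepsilon)^{O(1)}$.

Expected costs below exclude events of negligible probability. To turn them into true expectations, abort the entire computation after $\eta^{-1/2}$ operations. For large $c_1$, Markov's inequality shows that this adds much less than $\varepsilon$ to the error.

We use a standard property of a log-concave random vector $Y$ ([5], [23]):
$$\Pr(\|Y\|\le t\,\mathbb E\|Y\|)=O(t),\qquad\Pr(\|Y\|\ge t\,\mathbb E\|Y\|)=O(e^{-\Omega(t)}).\tag{7}$$
In particular, the median and the first two moments of $\|Y\|$ determine one another up to constant factors.

**The path.** Consider the potentials
$$U(x)=\tfrac\beta2\|x\|^2-k\sum_{e\in E}\log s_e(x),\qquad x\in P.$$
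Start with $\beta=\eta^{-4}$ and $k=\nu/m$. First multiply $\beta$ repeatedly by $1-1/(\lambda^2\sqrt\nu)$, until $\beta\le R^{-2}$. Then multiply $k$ repeatedly by $1-1/(\lambda^2\sqrt{1+km})$, until $k\le1/(m\lambda)$.

This defines $U_0,\dots,U_J$, with $J=\tilde O(\sqrt\nu)$. Put $U_{J+1}=0$, $Z_j=\int_Pe^{-U_j}$ and $\pi_j=e^{-U_j}/Z_j$. Integrating $\operatorname{div}(xe^{-U})$ gives, for any $\beta>0$ and $0<k\le\nu/m$,
$$\beta\,\mathbb E\|x\|^2+k\sum_{e\in E}\mathbb E[1/s_e]=n+km\le2\nu.\tag{8}$$

**Lemma 2:** For $1\le j\le J$, the ratio $\pi_j/\pi_{j-1}$ lies in $[1/2,2]$ outside a set that is negligible under both measures.

*Proof.* Let $\psi(t)$ be $\log Z$ as a function of the parameter being changed. Then $\psi''$ is the variance of $\|x\|^2/2$ or of $\sum_e\log s_e$. The Brascamp–Lieb inequality ([6]) states that $\operatorname{Var}h\le\mathbb E[\nabla h^\top(\nabla^2U)^{-1}\nabla h]$. With (8), it bounds these variances by $2\nu/\beta^2$ and $m/k$, respectively.

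If the parameter changes from $t$ to $t+\Delta$ and $|p|\le\lambda+1$, Taylor's theorem gives
$$\log\mathbb E_{\pi_{j-1}}(\pi_j/\pi_{j-1})^p=\psi(t+p\Delta)-(1-p)\psi(t)-p\psi(t+\Delta)=O(\lambda^{-2}).$$
Apply Markov's inequality with $p=\pm\lambda$ and $p=1\pm\lambda$. □

**One stage.** Fix $1\le j\le J$, with parameters $\beta,k$. Let $\mu_e=\mathbb E_{\pi_j}s_e$. By (8), $\mu_e\ge k/(2\nu)$. Numbers $b_e$ are *valid cutoffs* if $\lambda\mu_e\le b_e\le\lambda^3\mu_e$ for all $e\in E$.

Given valid cutoffs, let $\phi_e(s)=-k\log s$ on $[\theta,b_e]$. Extend it to a $C^1$ function with second derivative $\theta^{-2}$ to the left and $k/b_e^2$ to the right. Define, on all of $\mathbb R^n$,
$$\tilde U(x)=\sum_{e\in E_0}\tfrac\beta2(a_e^\top x)^2+\sum_{e\in E}\phi_e(s_e(x)),\qquad\tilde\pi\propto e^{-\tilde U}.$$
Then
$$\nabla^2\tilde U\succeq L:=\beta I+k\sum_{e\in E}a_ea_e^\top/b_e^2.\tag{9}$$

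**Lemma 3:** The total variation distance between $\tilde\pi$ and $\pi_j$ is negligible.*Proof.* The two potentials agree where $\theta\le s_e\le b_e$ for all $e$. By (7) and (8), the complement of this set is negligible under $\pi_j$. It remains to bound $\int e^{-\tilde U}$ from above.

Put $t(x)=\max_e(\theta-s_e(x))_+/\theta$. For $y\ge t(x)$, the point $x'=x/(1+y\theta)$ satisfies $(1+y\theta)s_e(x')\ge\max(s_e(x),\theta)$. Hence
$$e^{-\tilde U(x)}\le e^{-t(x)^2/2}(1+y\theta)^{km}e^{-U_j(x')}.$$
Write $e^{-t^2/2}=\int_t^\infty ye^{-y^2/2}dy$ and change variables from $x$ to $x'$. For every $y_0\ge0$ we obtain
$$\int_{t(x)\ge y_0}e^{-\tilde U}\le Z_j\int_{y_0}^\infty ye^{-y^2/2}(1+y\theta)^{2\nu}\,dy.\tag{10}$$
For $y_0=0$ the right side is $(1+O(\nu\theta))Z_j$. □

Let $C$ be a $\tau$-frame for $L$, and let $M=CC^\top$. A *move* draws a velocity from $N(0,M)$, simulates the motion for $\tilde U$ for time $\lambda$, and returns the position. Denote its transition kernel by $K_j$.

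**Lemma 4:** A move can be implemented so that, for every nonnegative measure $\omega\le\pi_{j-1}$ of mass $|\omega|$, the total variation distance between $\omega K_j$ and $|\omega|\pi_j$ is negligible. From the initial law $\pi_{j-1}$, its expected cost is $\tilde O(\tau^2\sqrt{m\nu/k})$.

*Proof.* By Lemmas 2 and 3, after discarding negligible mass we have $\omega\le3\tilde\pi$. Theorem 3 then gives the first assertion for the exact motion. For the simulation it suffices to bound failure probabilities and costs in the stationary process.

*Regular trajectories.* Call a trajectory regular if, at all times up to $\lambda$,
$$|a_e^\top v|\le\lambda\|a_e\|_M\quad(e\in E\cup E_0),\qquad-\lambda\theta\le s_e\le\lambda b_e\quad(e\in E).$$
A velocity bound can first fail only at time zero or at a jump. Let $\chi$ be the indicator of its failure and let $Q$ be the total jump rate. By (3), the mean rate of jumps landing in $\{\chi=1\}$ is $\mathbb E[(Q-v^\top\nabla\tilde U)\chi]$. Cauchy–Schwarz bounds this by $\eta^{-O(1)}e^{-\lambda^2/4}$.

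By (7) and (10), at any fixed time $s_e$ is outside $[-\lambda\theta/2,\lambda b_e/2]$ with probability $e^{-\Omega(\lambda^2)}$. Given the velocity bounds, it is enough to check this at $\eta^{-O(1)}$ equally spaced times. Thus irregular trajectories have negligible probability.

*Simulation.* Define
$$g_e=1+\frac{\|a_e\|_M}{|s_e|+\theta}\quad(e\in E),\qquad g_e=1+\beta\|a_e\|_M^2+\beta(a_e^\top x)^2\quad(e\in E_0).$$
On a regular trajectory, for $e\in E$, we have $|\phi_e'|=O(\lambda^2)/(|s_e|+\theta)$ and $(\phi_e')^2/\phi_e''=O(\lambda^2)$. By (2), every row then satisfies $F_e/\delta_e=O(\lambda^2g_e)$. Differentiation gives $|\dot g_e|\le\lambda g_e^2$. So $g_e$ stays within a factor 2 of $g_e(t)$ during a window of length $1/(2\lambda g_e(t))$, whatever the other rows do.

Each row divides time into its own successive windows. During a window it runs a Poisson clock of constant rate $\bar g=\Theta(\lambda^3g_e(t))$, chosen so that $\bar g\ge2\lambda F_e/\delta_e$ throughout. When the clock rings, draw $y$ with density proportional to $(1+|y|)e^{-y^2/2}$ and set $\zeta=\delta_e^2\xi_e+\delta_e\sqrt{1-\delta_e^2}\,y$. Perform the corresponding jump with probability
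$$\frac{F_e\zeta_-}{\delta_e^2\bar g}\cdot\frac{1+\sqrt{2/\pi}}{1+|y|}.$$
While the trajectory is regular, this number is at most 1 and the procedure realizes (1) exactly. Rings and ends of windows are kept in a priority queue.

Store $v=Cw$ and $x(t)=x(0)+C(z+tw)$. Examining row $e$ takes $O(\tau)$ operations. So does a jump, which adds a multiple of $C^\top a_e$ to $w$ and $-t$ times that vector to $z$. Redrawing $w$ takes $O(\tau m)$ operations. The expected cost is therefore $\tilde O(\tau\sum_e\mathbb E_{\tilde\pi}g_e)$.

*Cost.* Lemma 3, (7) and (8) give
$$\mathbb E_{\tilde\pi}\frac1{|s_e|+\theta}=O(\lambda/\mu_e)=\tilde O(1/b_e),\qquad\beta\,\mathbb E_{\tilde\pi}\|x\|^2=O(\nu).$$
The trace condition and Cauchy–Schwarz give
$$\sum_{E_0}\beta\|a_e\|_M^2\le\tau\nu,\qquad\sum_E\|a_e\|_M/b_e\le\sqrt{\tau m\nu/k}.$$
Finally, $m\le\sqrt{m\nu/k}$ because $k\le\nu/m$. □

The cutoffs are learned from samples. We use two groups of points, so that no point is moved with a frame that depends on that point.

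**Algorithm SV** (*sample and volume*):

1. Draw two groups of $\lambda$ independent points from $N(0,\eta^4I)$.
2. **for** $j=1$ to $J$ **do**
   - set $b_e=\lambda^2\max s_e(x)$, the maximum being over the first group, and compute a frame for (9);
   - record these data as $K_j$, and use them to move the second group;
   - compute cutoffs and a frame from the moved second group, and use them to move the first group.
3. A *pass* draws a fresh $X_0\sim N(0,\eta^4I)$ and applies $K_1,\dots,K_J$ to obtain $X_1,\dots,X_J$.
4. To sample, make up to $\lambda$ passes. If $X_J\in(1-\theta)P$, accept it with probability $e^{U_J(X_J)-1}$. Return the first accepted point.
5. To estimate the volume, make $N=\Theta(J/\varepsilon^2)$ passes and return
$$(2\pi\eta^4)^{n/2}\prod_{j=1}^{J+1}\frac1N\sum_{i=1}^N\exp\big((U_{j-1}-U_j)(X^i_{j-1})\big).$$

**Theorem 4:** Suppose that, for valid cutoffs, a $\tau$-frame for (9) can be found in $\tilde O(\tau m)$ expected time. Suppose that $N(0,I)$ can be sampled in $\tilde O(\tau^2m\sqrt\nu)$ expected time. Both routines may have negligible error. Then Algorithm SV gives an $\varepsilon$-sample in $\tilde O(\tau^2m\sqrt\nu)$ expected time and an $\varepsilon$-estimate of the volume in $\tilde O(\tau^2m\nu/\varepsilon^2)$ expected time.

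*Proof.* The product $\prod_es_e^k$ is at most $e^{m\|x\|}$ on $P$, and it equals $1+O(m\eta)$ when $\|x\|\le\eta$. Hence $\pi_0$ is negligibly far from $N(0,\eta^4I)$, and $Z_0=(2\pi\eta^4)^{n/2}$ up to negligible relative error.

By (7) and Lemma 2, $\lambda$ independent points from either $\pi_{j-1}$ or $\pi_j$ give valid cutoffs, except with negligible probability. Condition on the group that supplies the cutoffs. By Lemma 4, the other group after its move is negligibly far from $\lambda$ independent points with law $\pi_j$. By induction, the two groups remain independent with the intended laws up to negligible error, and all recorded data are valid.

Fix these data. In a pass, each $X_j$ has law negligibly far from $\pi_j$. The $\tilde O(\sqrt\nu)$ stages that change $\beta$ cost $\tilde O(\tau^2m)$ each. Every halving of $k$ takes $\tilde O(\sqrt{1+km})$ stages. Since $k\ge1/(2m\lambda)$, Lemma 4 bounds their total cost by $\tilde O(\tau^2m\sqrt\nu)$. The same bound therefore holds for a whole pass and for Steps 1 and 2.

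On $(1-\theta)P=\{x:\min_es_e\ge\theta\}$ we have $|U_J|\le1$. The rest of $P$ is negligible under the uniform measure and, by (8), under $\pi_J$. Thus a pass is accepted with constant probability, and an accepted point is negligibly far from uniform.

For the volume, let $\rho_j=\min(\pi_j/\pi_{j-1},8)$ for $1\le j\le J+1$. By Lemma 2 and the preceding paragraph, truncation occurs with negligible probability, and $\rho_j(X_{j-1})$ has mean negligibly far from 1. Apply Lemma 4 to $\omega=\rho_j\pi_{j-1}/8$, and then to the later stages. This shows that the covariance of any two of these variables is negligible.

Let $1+Y_j$ be the average of $\rho_j(X_{j-1})$ over the passes. Both $\mathbb E(\sum_jY_j)^2$ and $\mathbb E\sum_jY_j^2$ are $O(J/N)$. For a large enough constant in $N$, with probability at least $0.9$,
$$\Big|\sum_jY_j\Big|\le\varepsilon/4,\qquad\sum_jY_j^2\le\varepsilon^2/16.$$
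Then $|\log\prod_j(1+Y_j)|\le\varepsilon/2$. Up to negligible error, the output is $Z_{J+1}\prod_j(1+Y_j)$, and $Z_{J+1}$ is the volume. □

## 4. Two variables per inequality systems

Here the auxiliary rows are the coordinate vectors and $\nu=n$. We use three known algorithms, each of which runs in nearly linear time.

- Given a factorization $\bar L=\bar A\bar A^\top$ of a positive definite M-matrix, with at most two nonzeros per column of $\bar A$, one can find a positive diagonal $D$ for which $D\bar LD$ is diagonally dominant. The expected time depends logarithmically on given bounds for the eigenvalues ([12]).
- A graph Laplacian $\hat L$ on $O(n)$ nodes has a sparsifier $H$, with $\tilde O(n)$ edges and $H\preceq\hat L\preceq2H$, that can be found with negligible failure probability ([30]).
- A connected weighted graph $H$ with $h$ edges has a spanning tree of total stretch $\tilde O(h)$ ([1]). When lengths are reciprocal weights, the total stretch is $\operatorname{tr}(T^+H)$, where $T$ is the Laplacian of the tree.

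**Theorem 5:** For a TVPI system and valid cutoffs, an $\tilde O(1)$-frame for (9) can be found in $\tilde O(m)$ expected time, with negligible failure probability.

*Proof.* Change signs so that the two entries of each $a_e$ have opposite signs, and form $\bar L$ as in (9). This is an M-matrix with eigenvalues between $\beta$ and $\beta+km/\min_eb_e^2$. Compute $D$. The matrix $S=DLD$ has the same diagonal as $D\bar LD$, and its other entries are no larger in absolute value. So $S$ is diagonally dominant.

Let $S_+$ consist of the positive off-diagonal entries of $S$. Following Gremban ([16]), put
$$\hat L=\begin{pmatrix}S-S_+&-S_+\\-S_+&S-S_+\end{pmatrix},\qquad Q=\frac1{\sqrt2}\begin{pmatrix}I\\-I\end{pmatrix}.$$
Then $\hat LQ=QS$. On vectors of the form $(y,y)$, $\hat L$ acts as $S-2S_+$, and $y^\top(S-2S_+)y\ge|y|^\top D\bar LD|y|$. Hence $\hat L\succ0$. It is the Laplacian of a connected graph on $2n+1$ nodes with one node deleted.

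Sparsify this graph and take a low-stretch tree of the sparsifier. After deleting the same node, its Laplacian $T$ satisfies $T\preceq\hat L$ and $\operatorname{tr}(T^{-1}\hat L)=\tilde O(n)$.

The graph of $T$ is a forest. Let $i$ be a centroid of one component and let $y=T^{-1}e_i$. This vector is supported on that component and is computed in time linear in its size. Moreover, $T^{-1}-yy^\top/y_i$ is the inverse of $T$ with row and column $i$ deleted, padded with zeros. Recursion gives $T^{-1}=\hat C\hat C^\top$, with $O(\log n)$ nonzeros in each row of $\hat C$.

Set $C=DQ^\top\hat C$. Each $C^\top a_e$ has $O(\log n)$ nonzeros, and
$$CC^\top\succeq DQ^\top\hat L^{-1}QD=L^{-1}.$$
Since $QSQ^\top\preceq\hat L$, we also have $\operatorname{tr}(C^\top LC)=\operatorname{tr}(T^{-1}QSQ^\top)=\tilde O(n)$. □

## 5. Generalized flow polytopes

The reduction of Section 4 does not preserve the space of flows, so a different construction is needed. We call the rows of $A$ nodes and its columns arcs. The vectors of $\ker A$ are the generalized circulations. Let $\Pi$ be the orthogonal projection on this space.

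**Theorem 6:** Let $A$ have full row rank, $m$ columns with at most two nonzeros each, and condition number at most $\kappa$. Put
$$\tau=\exp O\big(\log^{3/4}m\,\log\log m+\sqrt{\log(m\kappa)\log\log m}\big).$$
In expected time $\tau m$ one can find a matrix $H$ whose columns are generalized circulations, such that $HH^\top\succeq\Pi$, $\|H\|_F^2\le\tau m$, and each row of $H$ has at most $\tau$ nonzeros.

We first find circulations of small total norm, and then replace them by circulations that rarely share an arc. We may assume that $m$ is large. Scale $A$ so that its largest entry has absolute value 1. Its smallest singular value is then at least $1/\kappa$.

**Circulations of small norm.** A *cover of multiplicity $t$* is a generalized network $[B\mid A^0]$ with the following properties.

- Its nodes are copies of nodes of $A$, at most $t$ of each. Every node has one distinguished copy, and $A^0$ is $A$ placed on the distinguished copies.
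- $B$ is square and nonsingular. Its columns are copies of arcs, at most $t$ of each. A copy has the same entries as the arc, placed on some copies of its ends.

Adding the flows on all copies of each arc maps circulations of the cover to circulations of $A$. Each column $e$ of $A^0$ determines a unique circulation $z_e$ that has flow 1 on $e$ and is otherwise supported on $B$. It is an elementary generalized circulation, in the sense that its support is a minimal dependent set.

**Lemma 5:** Let $K=\exp\sqrt{\log(m\kappa)\log\log m}$. In time $mK^{O(1)}$ one can find a cover of multiplicity $K^{O(1)}$ and numbers $w_e\ge\|z_e\|^2$ with $\sum_ew_e\le mK^{O(1)}$.

*Proof.* We repeatedly contract a network whose entries have absolute value at most 1. Its arcs carry weights $\sigma_e$, initially 1. For an arc $e$ and one of its ends $u$, write $p$ for the entry at $u$ and $q$ for the entry at the other end $v$. If there is no other end, put $q=0$.

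*Labels.* Start with $\ell_u=K$ at every node. While some arc satisfies $p^2\ell_u>2+q^2\ell_v$, set $\ell_u=(1+q^2\ell_v)/p^2$ and make this arc the *pointer* of $u$. Labels stay at least 1 and each update lowers a label by at least 1, so this takes $O(Km)$ time. At termination,
$$|p^2\ell_u-q^2\ell_v|\le2\ \text{ on all arcs},\qquad p^2\ell_u\ge1+q^2\ell_v\ \text{ on pointers}.\tag{11}$$
A node without a pointer is *free* and has label $K$. Put $h_e=\max(p^2\ell_u,q^2\ell_v)\le K$. For an arc with fewer than two nonzeros, $h_e\le2$.

*Clusters.* Consider the arcs with $h_e\ge4$, and give them lengths $1/h_e$ and costs $\sigma_eh_e$. Region growing ([14]) partitions the nodes, in nearly linear time, into clusters with spanning trees of radius at most 1. The cut arcs cost at most $O(\log m)$ times the sum of cost times length. Thus
$$\sum_{e\text{ cut}}\sigma_eh_e\le O(\log m)\sum_{h_e\ge4}\sigma_e.\tag{12}$$
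Root each tree at a free node if it has one, and arbitrarily otherwise. The free roots are the *terminals*.

*Routing.* An amount at a node is sent to the root of its cluster. It then follows pointers. If it reaches a free node, it is sent on to the root of that node's cluster, which is a terminal.

We perform these three steps in three separate layers of node copies. The first and second copies of each root are identified, as are the second and third copies of each free node. The third layer contains only the clusters of terminals. In this *routing graph* every nonterminal vertex has exactly one outgoing arc. The graph consists of one tree directed toward each terminal and an *absorbing part*, whose walks either end in a one-entry arc or continue forever.

Sending an amount $\alpha$ from $u$ across $e$ uses flow $\alpha/p$ and leaves the amount $-\alpha q/p$ at $v$. Call $\alpha^2\ell_u$ the energy of the amount. By (11):

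- A tree arc multiplies the energy by at most $1+4/h_e$, and its squared flow is at most $2/h_e$ times the energy.
- A pointer lowers the energy by at least its squared flow, which is at least $1/K$ times the energy.

Paths in cluster trees have length at most 2. Hence a route that reaches a terminal has squared norm and final energy at most a constant times its initial energy. Along pointers the energy decays at least like $(1-1/K)^i$. So the flow of an absorbed route converges, and its squared norm is $O(K^2)$ times the initial energy.

*Contraction.* Route the entries of each arc $e$, starting in the first layer. This uses a flow $\varphi_e$ and leaves a vector $\bar a_e$ on the terminals. If no end of $e$ is absorbed, put $\chi_e=c_3(1+h_e)$. Otherwise put $\chi_e=c_3K^3$. For a suitable constant $c_3$,
$$1+\|\varphi_e\|^2\le\chi_e,\qquad K\|\bar a_e\|_\infty^2\le\chi_e.\tag{13}$$
The contracted network has the terminals as nodes, columns $\sqrt{K/\chi_e}\,\bar a_e$, and weights $\chi_e\sigma_e$. Its entries are again at most 1 in absolute value.

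Let $d_e\in\{0,1,2\}$ be the number of nonzeros of column $e$, and let $\Omega=\sum_e\sigma_eK^{3d_e}$. The number $d_e$ never increases. If it decreases, or if it stays at 0 or 1, the term of $e$ grows by at most a constant factor. If it stays at 2, the ends of $e$ lie in different clusters, so either $h_e<4$ or $e$ is counted in (12). One contraction therefore multiplies $\Omega$ by $O(\log m)$.

Suppose that a node survives $i$ contractions. Let $y_u$ be the amount it receives, through the successive routings, from one unit at the original node $u$. Terminals are routed to themselves, so $\|y\|\ge1$. Also $|(A^\top y)_e|^2\le\sigma_eK^{-i}$. Consequently
$$\kappa^{-2}\le\|A^\top y\|^2\le mK^{6-i}\,O(\log m)^i.$$
So no node remains after $i_*=O(\log(m\kappa)/\log K)$ contractions. At that point $\sum_e\sigma_e\le mK^{O(1)}$.

*Expansion.* The last network has the cover with $B$ empty, for which $\|z_e\|=1$. Given a cover $[B'\mid A'^0]$ of a contracted network, we build a cover of its predecessor.

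Replace each copy of a terminal by a fresh copy of its tree in the routing graph, and add one copy of the absorbing part. Replace each column of the given cover by the corresponding uncontracted arc. Attach its ends to first-layer vertices of the appropriate trees or of the absorbing part. The distinguished copies are the first-layer vertices in the absorbing part and in the trees of distinguished terminals.

The new $B$ consists of the routing arcs and the arcs that come from $B'$. It is square. It is also onto, since any demand can be routed to the terminals and then met using $B'$. The multiplicity grows by a factor of at most 4.

Let $z'_e$ be the circulation of $e$ in the given cover, and let $\mathbf 1_h$ denote unit flow on $h$. Then
$$z_e=\sqrt{\chi_e}\sum_hz'_e(h)\,(\mathbf 1_h-\varphi_h)/\sqrt{\chi_h},$$
where $\varphi_h$ is placed in the copies to which $h$ is attached.

A minimal dependent set of $s>1$ columns meets at least $s-1$ rows, each at least twice. Counting nonzeros shows that it meets no row more than four times and has at most two one-entry columns. Hence at most four of the flows $\varphi_h$ meet any one tree, and at most two meet the absorbing part. The same is trivially true when $s=1$. By (13), $\|z_e\|^2\le4\chi_e\|z'_e\|^2$.

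We may thus take $w_e=4^{i_*}\sigma_e$, with the final weights $\sigma_e$. □

**Circulations that rarely share an arc.** We use the short cycle decomposition of Liu, Sachdeva and Yu ([25], Theorem 1.2). Given a multigraph with $n'$ nodes and $m'$ edges, where $n',m'=O(m)$, it partitions all but $O(n')$ edges into cycles of length at most $g/2$, where
$$g=\exp O(\sqrt{\log m}\,\log\log m).$$
It takes expected time $m'\exp O(\sqrt{\log m})$. We take $g$ to be an integer.

*Proof of Theorem 6.* Take the cover of Lemma 5. Let $G$ be the matrix whose columns are the images of the $z_e$ in the original network. If $Af=0$, then $\sum_ef_ez_e$ has no flow on $B$, so $Gf=f$. Hence $GG^\top\succeq G\Pi G^\top=\Pi$.

Passing from the cover to the original network increases squared norms and row sparsity by at most $K^{O(1)}$. So it suffices to dominate, in the cover, the matrix
$$\sum_ew_e\hat z_e\hat z_e^\top,\qquad\hat z_e=z_e/\sqrt{w_e},\qquad\|\hat z_e\|\le1.$$
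We keep the vectors $\hat z_e$ fixed and remove terms from this sum in phases, changing the weights $w_e$. Let $S$ be the set of arcs present at the start of a phase, and put $\Delta=\lceil\exp(\log^{3/4}m)\rceil$. If $|S|\le\Delta$, output the remaining vectors $\sqrt{w_e}\,\hat z_e$ and stop.

*Regions.* Each component of $B$ is a spanning tree plus one column. A component containing at most $\Delta$ ends of arcs of $S$ is a single *small region*. In every other component, list these ends along an Euler tour of the tree. Cut the tour into segments with $\Delta$ ends each, the last possibly having fewer. These segments are the *large regions*. There are $O(|S|/\Delta)$ large regions, and each arc of $B$ lies in at most two regions.

On each tree choose a nonzero node vector $y$ orthogonal to its tree columns. Form a matrix $\bar A$ with one row per large region and one column per $e\in S$. An entry $p$ of $e$ at node $u$ contributes $p\,y_u\hat z_e(e)$ to the row of the region of that end, if this region is large. Then $\bar A$ has at most two nonzeros per column.

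Suppose that $\bar A\alpha=0$. The demand that $\sum_e\alpha_e\hat z_e(e)\mathbf 1_e$ places on a large region is orthogonal to $y$, so it can be met within the subtree traced by that segment. The demand on a small region can be met within that component. Since $B$ is nonsingular, the circulation $\sum_e\alpha_e\hat z_e$ is supported on the arcs with $\alpha_e\ne0$ and the regions of their ends.

*Short dependencies.* View $\bar A$ as a multigraph, with one extra node standing for missing ends. Let $t=c_4g\lceil|S|/\Delta\rceil$, for a large integer constant $c_4$. On any set of between $t$ and $2t$ columns, the short cycle decomposition gives $\Omega(t/g)$ cycles.

Assign each cycle to one of its nodes, and pair up cycles assigned to the same node. At most one cycle per node is left over. Each pair has more edges than nodes, so its columns are dependent. We obtain $\Omega(t/g)$ null vectors $\alpha$ of $\bar A$, with disjoint supports of size at most $g$. Scale each so that $\|\alpha\|_\infty=1$ and $\alpha_e=1$ for some arc $e$, its *pivot*.

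*Elimination.* At first all arcs of $S$ are undecided. In one round, choose a uniformly random set $S_0$ of $t$ undecided arcs. Split the others at random into batches of size $t/g$, ignoring the remainder. For each batch $S_1$, compute null vectors on the set $S_0\cup S_1$, without regard to which arcs belong to the batch. If a support meets $S_1$ in exactly its pivot, *eliminate* the pivot. At the end of the round, *retain* all of $S_0$.

Conditional on $S_0\cup S_1$ and the null vectors, $S_1$ is a uniformly random subset of relative size $1/(g+1)$. So each null vector eliminates its pivot with probability $\Omega(1/g)$. As long as at least $4t$ arcs are undecided, a round eliminates an $\Omega(1/g)$ fraction of them in expectation. Redraw the round until it achieves half of this fraction, which takes $O(g)$ trials in expectation.

After $O(g\log m)$ rounds fewer than $4t$ arcs are undecided, and we retain these too. The number of retained arcs is $O(tg\log m)\le|S|/\sqrt\Delta$.

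*Replacing the terms.* Let $e$ be eliminated by $\alpha$, and put $z=\sum_h\alpha_h\hat z_h$. Then $\|z\|\le g$. By Cauchy–Schwarz,
$$\hat z_e\hat z_e^\top\preceq g\Big(zz^\top+\sum_{h\ne e,\ \alpha_h\ne0}\hat z_h\hat z_h^\top\Big).$$
All arcs $h$ in the last sum are retained. Output $\sqrt{gw_e}\,z$, add $gw_e$ to each such $w_h$, and remove $e$. The outputs and the remaining terms together still dominate the original sum.

A phase multiplies the total weight by at most $g^2$. Its outputs have total squared norm at most $g^3$ times the total weight at its start. There are $O(\log^{1/4}m)$ phases, which gives the bound on $\|H\|_F^2$.

A round has $O(\Delta)$ batches. An eliminated arc occurs in one output of its phase, and an arc of $S_0$ occurs in at most one output per batch of its own round. Each region contains at most $\Delta$ ends. So each arc of the cover is used by $O(\Delta^2)$ outputs per phase, which gives the row sparsity.

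An output is computed by tree elimination, in time linear in the size of its regions plus $g^{O(1)}$. The same count therefore bounds the running time. □

## 6. An initial sample

For a TVPI system, the initial Gaussian is drawn coordinate by coordinate. **Theorem 1** thus follows from Theorems 4 and 5.

*Proof of Theorem 2.* Let $N$ be an orthonormal basis of $\ker A$, and write $f=f^0+rNx$. We never compute $N$. The $2m$ slacks $f_e/f_e^0$ and $(c_e-f_e)/(c_e-f_e^0)$ have the form required in Section 3, with $\|x\|\le R\sqrt m$. Take the rows of $N$ as the auxiliary rows, and let $\nu=m$.

The matrix (9) has the form $L=N^\top WN$ with $W$ diagonal. Each entry of $W$ is $\beta$ plus two terms from the bounds of that arc. For valid cutoffs these terms lie between $(m\lambda)^{-O(1)}$ and $(m\lambda)^{O(1)}$. Hence $AW^{-1/2}$ has condition number $(m\lambda)^{O(1)}$.

Apply Theorem 6 to $AW^{-1/2}$, obtaining $H$ with $\tau=\tilde O(m^{o(1)})$. Define $C$ by $NC=W^{-1/2}H$. The projection on $\ker(AW^{-1/2})$ is $W^{1/2}NL^{-1}N^\top W^{1/2}$. Therefore
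$$CC^\top\succeq L^{-1},\qquad\operatorname{tr}(C^\top LC)=\|H\|_F^2\le\tau m.$$
Each $C^\top a_e$ is a known multiple of a row of $H$. So $C$ is a $\tau$-frame.

It remains to sample $Nx\sim N(0,\Pi)$. Apply Theorem 6 to $A$ itself. The resulting matrix $HH^\top$ has range $\ker A$, and its nonzero eigenvalues lie in $[1,\tau m]$. Chebyshev polynomials give a polynomial $p$ of degree $O(\lambda\sqrt{\tau m})$ with $p(0)=0$ and $|p-1|\le\eta$ on this interval.

Applying $p(HH^\top)$ to a standard Gaussian vector takes $\tilde O((\tau m)^{3/2})$ time. The result is a Gaussian on $\ker A$ within total variation distance $O(\eta\sqrt m)$ of $N(0,\Pi)$. Theorem 4 now applies. □

## 7. Comparison with other algorithms

The membership oracle algorithms for volume ([11], [19], [26]) have bounds of order $n^3$ queries or more. For polytopes, Lee and Vempala ([24]) obtain $\tilde O(m^2n^{\omega-1/3}/\varepsilon^2)$ time, where $\omega$ is the matrix multiplication exponent. Among barrier-based samplers, weighted Dikin walks mix in $\tilde O(n^2)$ steps ([9]), and Gu, Shi, Tian and Yang ([17]) use $\tilde O(m)$ iterations. These methods apply to all polytopes. Even at a cost of $O(m)$ per step, however, they do not give a subquadratic sampler for sparse systems.

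For linear extensions, Bubley and Dyer ([7]) sample in $\tilde O(n^3)$ time and count in $\tilde O(n^5/\varepsilon^2)$ time. Huber ([18]) samples exactly in $O(n^3\log n)$ expected time. Corollary 1, whose samples are approximate, gives exponents at most $5/2$ and $3$ for every partial order. With $O(n)$ relations they are $3/2$ and $2$.

Several of our tools come from earlier work.

- The jumps (1), and their use term by term, are from [29]. The modified norm in Theorem 3 follows Dolbeault, Mouhot and Schmeiser ([13]); related samplers are analyzed in [3] and [27]. What we add is the choice of $\delta_e$ and the estimate (4). Together they remove any dependence of the convergence rate on the number of terms or on an upper bound for the Hessian.
- Annealing for volume is from [11] and [26], and annealing a barrier is from [22] and [24]. Mangoubi and Vishnoi ([28]) postpone the examination of distant constraints in the ball walk.
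- The use of trees with small total stretch and cheap updates is modeled on the Laplacian solver of [21].
- Lemma 5 adapts the contraction scheme of Alon, Karp, Peleg and West ([2]) to gains, using labels like those of Algorithm BF in [15]. Short cycle decompositions were introduced in [10], and trees are combined with repeated sparsification in [8].

Like the methods of Goldfarb and Lin, our flow algorithm changes the current solution only by adding generalized circulations, and it solves no Newton system. The TVPI algorithm calls linear system solvers only while building its frames. We have not analyzed bit complexity, and we do not know whether Theorem 2 holds for exponentially ill-conditioned gain matrices.
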